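# Stochastic Stability in Aligned Environments That React with a Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-linear learning is known to select the all-ones profile of a binary-action history-dependent game that is aligned with a potential game maximized only at that profile. Alignment, however, obliges the environment to respond at once whenever an agent adopts action 1. This paper asks how late the response may come. Agents revise on rate-one Poisson clocks at temperature $\tau$, and the environment may ignore any adoption that has lasted less than $D$. We prove that the all-ones profile is still selected as $\tau\to0$ if $\limsup\tau D$ is below an explicit constant of the potential game. For every number of players $n\ge2$, we give games in which exceeding this constant reverses the selection. We also bound the long-run share of non-adopters independently of population size on networks of bounded degree, and apply the results to an epidemic in which agents act on outdated reports.

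## I. Introduction

A person or a machine that changes its behavior is seldom given credit for it immediately. Reputations take time to build, messages take time to arrive, and public statistics describe last week. The incentives within a group thus respond to its past conduct with a lag.

When payoffs are fixed, long-run behavior is well described by stochastic stability [1], and log-linear learning selects the maximizers of a potential [2]. Collins, Hines, Barboza and Brown [3] carried this prediction over to payoffs that depend on the whole history of play. They call a game *aligned* if action 1 is always at least as attractive as it is, in a reference potential game, at any profile below the current one. A monotone coupling then shows that the all-ones profile is stochastically stable whenever it is the only maximizer of the reference potential. Collins, Xu and Brown [4] extend the coupling to other learning rules, and Okada and Tercieux [5] give a related comparison for static games.

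Because alignment refers to the *current* profile, it can fail under an arbitrarily short delay. Stochastic stability is known to be sensitive to the timing of revisions [6], [7] and to unreliable communication [8], so it is not evident that the prediction survives. Stale observations have been analyzed for Gibbs samplers [9], [10], under weak-interaction or fast-convergence hypotheses that exclude the low-temperature limit of a coordination game. Recent work finds that long delays can flatten the steady state of an Ising network [11].

In this paper we require alignment only with respect to adoptions that have lasted for a time $D$. We show that the prediction of [3] survives every fixed lag, and even lags proportional to the inverse temperature $1/\tau$. In effect, the lag charges a connected group of non-adopters at most $\tau D$ for each internal link and for each member but one. This count is exact in a family of games with any number of players, although we do not claim that it is exact in every game. For graphical coordination games with payoffs $\theta>1$ and $1$ and no isolated agents, it permits $\limsup\tau D<(\theta-1)/2$ on every network. When $\theta<2$, no larger constant has this property.

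The lag destroys the pathwise comparison with the reference game. We instead compare play with a worst-case process that records the age of each adoption, and construct a distribution from which that process can only move upward. Age variables are a classical device [12], and the use of such a starting distribution is in the spirit of Holley and Liggett [13]. As an application, we revisit the epidemic model of [3] with delayed information.

## II. Model

### A. Game Formulation

The agents are $N=\{1,\dots,n\}$ and the action profiles are $A=\{0,1\}^n$, ordered coordinatewise. An agent playing 1 is an *adopter*. We identify a profile $y$ with its set of adopters and write $y+i$ for $y\cup\{i\}$. A set $\mathcal I\subseteq A$ is an *upper set* if $y\in\mathcal I$ and $y'\ge y$ imply $y'\in\mathcal I$.

A *reference game* $\hat g$ is an exact potential game whose potential $\phi$ is maximized only at $\vec1$. The incentive of agent $i$ to adopt is
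$$\hat\Delta_i(a)=\phi(1,a_{-i})-\phi(0,a_{-i}).$$
Agents $i$ and $j$ are *linked*, or neighbors, if $\hat\Delta_i$ depends on $a_j$. The existence of $\phi$ makes this relation symmetric. Let $\mathcal N_i$ be the set of neighbors of $i$.

For $Z\subseteq N$, let $e(Z)$ count the links inside $Z$, and let $\ell(Z)=\phi(\vec1)-\phi(N\setminus Z)$ be the potential lost when $Z$ abandons action 1. Define
$$\Lambda=\min\left\{\frac{\ell(Z)}{|Z|+e(Z)-1}\;:\;Z\text{ connected},\ |Z|\ge2\right\},\tag{1}$$
with $\Lambda=\infty$ if there are no links. Note that $\Lambda>0$.

A *history* of duration $t$ is a right-continuous path $\alpha=(\alpha^v)_{0\le v<t}$ in $A$ with finitely many jumps. A *history-dependent game* $g$ assigns utility functions $U_i^\alpha:A\to\mathbb R$ measurably to each history. Its incentives are
$$\Delta_i^\alpha=U_i^\alpha(1,\alpha^{t-}_{-i})-U_i^\alpha(0,\alpha^{t-}_{-i}).$$

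**Definition 1.** Let $D>0$. The game $g$ is *$D$-aligned* with $\hat g$ if there is $t_0\ge D$ such that, for all histories $\alpha$ of duration $t\ge t_0$, all $i\in N$ and all $a\in A$,
$$a_{-i}\le\alpha^v_{-i}\ \text{ for all }v\in[t-D,t)\quad\Longrightarrow\quad\Delta_i^\alpha\ge\hat\Delta_i(a).\tag{2}$$

The alignment condition of [3] implies (2) for every $D$. Apart from (2), payoffs may depend on the remote past in any way.

### B. Learning in Games

Each agent has an independent Poisson clock of rate one. When the clock of $i$ rings after history $\alpha$, she plays 1 with probability $1/(1+e^{-\Delta_i^\alpha/\tau})$ and plays 0 otherwise. This is log-linear learning at temperature $\tau>0$. We write $s(t)$ for the profile at time $t$. All results hold for every initial distribution.

A profile $a$ is *strictly stochastically stable* if
$$\lim_{\tau\to0}\liminf_{t\to\infty}\Pr(s(t)=a)=1.$$

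## III. Main Contribution

Our main result bounds the lag that an aligned game can absorb.

**Theorem 1.** Let $\hat g$ be a reference game and let $0<\lambda<\Lambda$. There are $c,\tau_0>0$, depending only on $\hat g$ and $\lambda$, such that
$$\liminf_{t\to\infty}\Pr(s(t)=\vec1)\ge1-e^{-c/\tau}$$
whenever $\tau<\tau_0$, $D\le\lambda/\tau$ and $g$ is $D$-aligned with $\hat g$. In particular, $\vec1$ is strictly stochastically stable in any game that is $D$-aligned for some fixed $D$.

The constant $\Lambda$ cannot be increased in general.

**Theorem 2.** For every $n\ge2$ and $\eta\in(0,1)$ there is an $n$-player reference game with
$$\min_{Z\ne\emptyset}\ell(Z)=\eta,\qquad\Lambda=\frac{2\eta}{(n-1)(n+2)},$$
and there are $D$-aligned games $g_D$, $D>0$, with the following property. If $\lambda>\Lambda$ and $D=D(\tau)\ge\lambda/\tau$, then play in $g_D$ satisfies
$$\lim_{\tau\to0}\lim_{t\to\infty}\Pr(s(t)=\vec0)=1.$$

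The denominator in (1) never exceeds $(n-1)(n+2)/2$. The two theorems therefore give the exact worst-case threshold among $n$-player reference games whose potential at $\vec1$ exceeds all other values by at least $\eta$.

The temperature $\tau_0$ may decrease with $n$. The next bound does not involve $n$.

**Theorem 3.** Suppose that every agent has at most $d$ neighbors, where $d\ge1$, and that $\ell(Z)\ge m|Z|$ for all $Z$. For all $\tau,D>0$, every $D$-aligned game satisfies
$$\limsup_{t\to\infty}\frac1n\sum_i\Pr(s_i(t)=0)\le\exp\big(1+2(d+1)D-m/\tau\big).$$

For fixed lags, stability also holds in the discrete-time model of [3], whose main theorem corresponds to $H=1$ below.

**Proposition 1.** Let one uniformly drawn agent revise at each step, and fix an integer $H\ge1$. Suppose that, for all sufficiently long histories, $\Delta_i^\alpha\ge\hat\Delta_i(a)$ whenever $a_{-i}$ lies below the other agents' actions in each of the last $H$ profiles. Then $\vec1$ is strictly stochastically stable.

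Theorem 2 and Proposition 1 are proved in Section VI. Theorems 1 and 3 follow from one comparison lemma, which is proved in Section V. To state it, put
$$\delta_i(y)=\max_{a\le y}\hat\Delta_i(a),\qquad\sigma_i(y)=\frac1{1+e^{-\delta_i(y)/\tau}},\qquad r_i(y)=1-\sigma_i(y).$$
The functions $\delta_i$ and $\sigma_i$ are nondecreasing and depend only on the actions of the neighbors of $i$.

**Lemma 1.** Fix $\tau,D>0$ and numbers $p,\omega>0$ with $p+\omega\le1$. Let $\mu$ be a distribution on $A$ with full support, and let $b_j(y)>0$ be given for all $y\in A$ and $j\notin y$.

Say that $i$ *affects* $j$ *at* $y$ if $j\notin y$, $j\ne i$, and switching the action of $i$ in $y$ changes $\sigma_j$ or $b_j$. Set $\chi_i(y)=r_i(y)$ for $i\in y$ and $\chi_i(y)=p$ for $i\notin y$. Suppose that no agent affects more than $k$ others at any profile, and that for all $y$ and $j\notin y$,

$$p\int_0^De^{-b_j(y)v}\,dv\le\omega,\tag{3}$$

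$$b_j(y)\ge r_j(y)+(1-\omega)^{-k}\sum_{i\text{ affects }j\text{ at }y}\chi_i(y),\tag{4}$$

$$\frac{\mu(y+j)}{\mu(y)}\le p\,\exp\big(\delta_j(y)/\tau-b_j(y)D\big).\tag{5}$$

Then every $D$-aligned game satisfies $\liminf_{t\to\infty}\Pr(s(t)\in\mathcal I)\ge\mu(\mathcal I)$ for all upper sets $\mathcal I$.

The lemma converts the lag into a state-dependent tax $\tau Db_j(y)+\tau\log(1/p)$ on adoption. The rate $b_j$ accounts for the risk that $j$, or an agent on whom she relies, changes action before her adoption is recognized.

*Proof of Theorem 1.* We first identify the adopters who are likely to quit. Call a set $x$ *self-sustaining* if $\delta_i(x)>0$ for all $i\in x$. Unions of such sets are self-sustaining, so each profile $y$ contains a largest one, denoted $y^\circ$. The map $y\mapsto y^\circ$ is nondecreasing, and deleting a member of $y\setminus y^\circ$ does not change $y^\circ$.

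If $y\ne y^\circ$, some $i\in y$ has $\hat\Delta_i(y)\le\delta_i(y)\le0$. This agent lies outside $y^\circ$, and deleting her does not lower $\phi$. By induction,
$$\phi(y)\le\phi(y^\circ).\tag{6}$$
For $j\notin y$, define
$$w_j(y)=\mathbf 1(\delta_j(y)\le0)+|\mathcal N_j\cap(y\setminus y^\circ)|.$$

Next we bound these weights by the decrements of a single function. Let $\operatorname{rk}(Z)$ be the number of links in a largest forest inside $Z$, and put $L(Z)=\operatorname{rk}(Z)+e(Z)$. For connected $Z$, this is the denominator in (1). Both $L$ and $\ell$ are additive over the components of $Z$, and a singleton has $L=0<\ell$. Hence
$$\ell(Z)>\lambda L(Z)\quad\text{for all }Z\ne\emptyset.\tag{7}$$

Let $E(y)$ be the set of links with no endpoint in $y^\circ$ and at least one endpoint outside $y$. Put $\Psi(y)=\operatorname{rk}(N\setminus y)+|E(y)|$. Then $\Psi(\vec1)=0$, and we claim that
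$$\Psi(y)\le L(N\setminus y^\circ),\qquad\Psi(y)-\Psi(y+j)\ge w_j(y).\tag{8}$$
The first inequality is immediate. For the second, $E(y+j)$ is contained in $E(y)$ and omits the links from $j$ to $y\setminus y^\circ$, all of which belong to $E(y)$. The rank term cannot increase. If $\delta_j(y)\le0$, then $j$ has a neighbor outside $y$, because $\hat\Delta_j(\vec1)>0$. In that case the rank term drops by at least one.

Now fix $\epsilon\in(0,1/2)$. Take $\tau$ so small that $r_i(y)\le\epsilon$ whenever $\delta_i(y)>0$. We apply Lemma 1 with
$$k=n,\quad\omega=\epsilon,\quad p=\epsilon^2,\quad b_j(y)=K\,(w_j(y)+n\epsilon),\quad\text{where }K=(1-\epsilon)^{-n}.$$
Condition (3) holds because $b_j\ge\epsilon$.

For (4), note that $r_j(y)\le\mathbf 1(\delta_j(y)\le0)+\epsilon$. An agent $i$ in $y^\circ$ or outside $y$ has $\chi_i(y)\le\epsilon$. An agent in $y\setminus y^\circ$ has $\chi_i(y)\le1$, and she can affect $j$ only if she is a neighbor of $j$, since deleting her preserves $y^\circ$. Adding these bounds gives (4).

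By (8), condition (5) holds for
$$\mu(y)\propto p^{|y|}\exp\big(\phi(y)/\tau+KD\,\Psi(y)-Kn\epsilon D\,|y|\big).$$
Let $y\ne\vec1$ and $Z=N\setminus y^\circ$. From (6), (8) and $\tau D\le\lambda$,
$$\tau\log\frac{\mu(y)}{\mu(\vec1)}\le-\ell(Z)+K\lambda\big(L(Z)+n^2\epsilon\big)+n\tau\log\frac1p.$$
By (7), choosing first $\epsilon$ and then $\tau_0$ small makes the right side at most $-2c<0$ for all such $y$. Thus $\mu(\vec1)\ge1-2^ne^{-2c/\tau}$. Lemma 1 with $\mathcal I=\{\vec1\}$ finishes the proof, after a further decrease of $\tau_0$. ∎

*Proof of Theorem 3.* Take
$$b_j\equiv2d+1,\quad k=d,\quad p=e^{-D},\quad\omega=\min\{De^{-D},\,1/(2d+1)\}.$$
Then $p+\omega\le1$ and (3) holds. Only neighbors affect one another, and $(1-\omega)^{-d}\le(1+\frac1{2d})^d<2$, which gives (4). Condition (5) holds for $\mu(y)\propto\exp(\phi(y)/\tau-2(d+1)D|y|)$.

Let $X(y)=n-|y|$ and $h=2(d+1)D-m/\tau$. Then $\mu(y)\le\mu(y)/\mu(\vec1)\le e^{hX(y)}$. Jensen's inequality yields
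$$\mathbb E_\mu X\le\log\mathbb E_\mu e^X\le n\log(1+e^{1+h})\le ne^{1+h}.$$
Apply Lemma 1 to the upper sets $\{a:a_i=1\}$ and sum over $i$. ∎

## IV. A Social Distancing Example with Outdated Reports

We return to the epidemic model of [3], run on Poisson clocks. Agents occupy the vertices of a graph with no isolated vertex, and action 1 is a precaution. The infected fraction obeys
$$\dot I=I\big(\beta(t)(1-I)-\gamma\big).$$
Here $\gamma>0$, and $\beta(t)$ is the population average of a coefficient equal to $\beta_1>0$ for adopters and to $\beta_0>\beta_1$ for the others. Action 1 pays $q+I$ per adopting neighbor, where $q\in(0,1]$. Action 0 pays 1 per non-adopting neighbor.

Suppose that agents evaluate these payoffs from *reports* of $I$ and of each neighbor's action. Every report is at most $D$ old. The ages of the reports may differ and may depend on the history in any way.

**Proposition 2.** If $I(0)\in(0,1]$ and $0<\lambda<\frac12(q-\gamma/\beta_1)$, then the bound of Theorem 1 holds in this model for all $D\le\lambda/\tau$ and all sufficiently small $\tau$.

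*Proof.* The hypotheses imply $\beta_1>\gamma$. Since $\beta(t)\ge\beta_1$, the function $I(t)$ dominates the solution with $\beta\equiv\beta_1$, which tends to $1-\gamma/\beta_1$. Choose $\theta$ with $1+2\lambda<\theta<q+1-\gamma/\beta_1$. After a deterministic time, every report satisfies $q+I\ge\theta$.

A neighbor who has played 1 for the last $D$ units of time is reported as an adopter. The model is therefore $D$-aligned with the graphical coordination game whose potential is $\phi(y)=\theta e(y)+e(N\setminus y)$. If $\partial Z$ denotes the set of links leaving $Z$, then
$$\ell(Z)=(\theta-1)e(Z)+\theta|\partial Z|,$$
which is positive for $Z\ne\emptyset$. A connected set has $|Z|-1\le e(Z)$, so $\Lambda\ge(\theta-1)/2>\lambda$. Theorem 1 applies. ∎

The bound $\Lambda\ge(\theta-1)/2$ involves neither the size of the network nor its degrees. For $1<\theta<2$ it is the exact threshold for the class of $D$-aligned games on a single link: the game constructed for Theorem 2 with $n=2$ and $\eta=\theta-1$ has precisely those incentives.

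Our hypothesis $q>\gamma/\beta_1$ differs from the condition $q+\gamma/\beta_1>1$ printed in [3, Proposition 2]. The quantity $\gamma/\beta_1$ bounds the susceptible fraction, so the corresponding floor for $I$ is $1-\gamma/\beta_1$.

## V. Proof of Lemma 1

### A. The Age Process

Let $\mathcal X=(\{-1\}\cup[0,D])^n$, ordered coordinatewise. In a state $u\in\mathcal X$, agent $i$ is *off* if $u_i=-1$ and *on* otherwise. An agent who is on is *young* if $u_i<D$ and *mature* if $u_i=D$. Write $a(u)$ for the set of agents who are on and $y(u)$ for the set of mature agents.

In the *age process*, the coordinates of young agents grow at unit speed until they reach $D$. Each ring carries an independent uniform variable $\xi\in[0,1]$. When the clock of $i$ rings, $u_i$ becomes $\max\{u_i,0\}$ if $\xi\le\sigma_i(y(u))$, and becomes $-1$ otherwise. Let $P_t$ be the transition semigroup.

Call $f:\mathcal X\to[0,1]$ *regular* if it is nondecreasing and is Lipschitz on each connected component of $\mathcal X$. The first part of the next lemma adapts the coupling of [3].

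**Lemma 2.**

1. Play in a $D$-aligned game can be coupled with the age process, started at time $t_0$ with all agents off, so that $s(t)\ge a(u(t))$ for all $t\ge t_0$.
2. If $f$ is regular, then so is $P_tf$.
3. The age process converges in total variation to a unique stationary law, uniformly in its initial state.

*Proof.* In each part we use the same rings and uniform variables in both processes.

For 1, we maintain the property that each agent $j$ who is on at time $t$ has played 1 throughout $[t-u_j(t),t]$. At a ring of $i$, this property and (2) give $\Delta_i^\alpha\ge\hat\Delta_i(a)$ for all $a\le y(u)$. Hence $\Delta_i^\alpha\ge\delta_i(y(u))$. So $i$ plays 1 whenever the age process leaves her on, and the property persists.

For 2, the updates preserve order because the $\sigma_i$ are nondecreasing. Now take two initial states with the same agents off and with ages differing by at most $\epsilon$. For each agent who is on, consider the interval between her two scheduled maturation times. These intervals have total length at most $n\epsilon$. Except with probability at most $n^2\epsilon$, no clock rings in them. In that case both copies make the same decisions and their ages remain within $\epsilon$. Thus $P_tf$ is Lipschitz on each component.

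For 3, in any unit interval there is a fixed positive probability that every clock rings and that every $\xi$ drawn exceeds $\max_{i,y}\sigma_i(y)$. This event turns all agents off, whatever the initial state. Doeblin's criterion applies. ∎

### B. The Starting Distribution

For $j\notin y$ and $v\in[0,D]$, put
$$\rho_j(y,v)=p\,\sigma_j(y)\,e^{-b_j(y)v}.$$
Let $\Pi_y$ be the following product law on $\mathcal X$. Members of $y$ are mature. For $j\notin y$, the coordinate $u_j$ has density $\rho_j(y,\cdot)$ on $[0,D)$ and has its remaining mass at $-1$. By (3), that remaining mass is at least $1-\omega$. Our starting distribution is
$$\nu=\sum_y\mu(y)\,\Pi_y.$$

Given a regular $f$, define
$$F_i(y,v)=\int f(v,u_{-i})\,\Pi_y(du),\qquad G_i(y,v)=F_i(y,v)-F_i(y,-1)\ge0.$$
For $j\notin y$, also define
$$S_j(y)=\int_0^D\rho_j(y,v)\,G_j(y,v)\,dv=\int\big[f(u)-f(-1,u_{-j})\big]\,\Pi_y(du)\ge0.$$

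**Lemma 3.** Let $y'$ be obtained from $y$ by switching the action of $i$. Put $v=D$ if $i\in y$ and $v=-1$ otherwise, and let $B$ be the set of agents whom $i$ affects at $y$. Then
$$F_i(y,v)-F_i(y',v)\le(1-\omega)^{-k}\sum_{j\in B}S_j(y).$$

*Proof.* The laws $\Pi_y$ and $\Pi_{y'}$ have the same factors outside $B\cup\{i\}$. Since $f$ is nondecreasing, $F_i(y',v)$ is at least the $\Pi_y$-mean of $f$ after setting $u_i=v$ and turning all of $B$ off.

Turn the members of $B$ off one at a time. By independence, the loss at the step for $j$ is the $\Pi_y$-mean of $f(u)-f(-1,u_{-j})$, conditional on $u_i=v$ and on the earlier members of $B$ being off. This conditioning event involves at most $k$ coordinates and has probability at least $(1-\omega)^k$. The integrand is nonnegative, so the loss is at most $(1-\omega)^{-k}S_j(y)$. ∎

### C. The Infinitesimal Comparison

**Lemma 4.** For every regular $f$, the limit $\lim_{h\downarrow0}(\nu P_hf-\nu f)/h$ exists and is nonnegative.

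*Proof.* The quotients $(P_hf-f)/h$ are uniformly bounded. Given which agents are young, their ages have a joint density under $\nu$. By Rademacher's theorem, $f$ is therefore $\nu$-almost everywhere differentiable in those ages. Dominated convergence shows that the limit is $\nu(\sum_i\mathcal L_if)$, where, with $y=y(u)$,
$$\mathcal L_if(u)=\begin{cases}\sigma_i(y)\,[f(0,u_{-i})-f(u)]&i\text{ off},\\ \partial_if(u)-r_i(y)\,[f(u)-f(-1,u_{-i})]&i\text{ young},\\ -r_i(y)\,[f(u)-f(-1,u_{-i})]&i\text{ mature}.\end{cases}$$

For $i\in y$, we have $\Pi_y(\mathcal L_if)=-r_i(y)G_i(y,D)$. For $j\notin y$, integration by parts gives
$$\begin{aligned}\Pi_y(\mathcal L_jf)={}&\rho_j(y,D)\,G_j(y,D)+\big(b_j(y)-r_j(y)\big)S_j(y)\\&+\sigma_j(y)\big[\Pi_y(u_j=-1)-p\big]G_j(y,0).\end{aligned}\tag{9}$$
The last term is nonnegative because $p\le1-\omega$.

We pair the terms evaluated at $D$. Fix $i\notin y$, and put $y'=y+i$ and $J=\mu(y')r_i(y')$. Since $r_i(y')=r_i(y)$ and $r_ie^{\delta_i/\tau}=\sigma_i$, condition (5) says that $J\le\mu(y)\rho_i(y,D)$. Therefore
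$$\begin{aligned}&\mu(y)\rho_i(y,D)G_i(y,D)-\mu(y')r_i(y')G_i(y',D)\\&\qquad\ge J\,\big[G_i(y,D)-G_i(y',D)\big]\\&\qquad=-J\,\big[F_i(y',D)-F_i(y,D)\big]-J\,\big[F_i(y,-1)-F_i(y',-1)\big].\end{aligned}$$
Bound the first bracket in the last line by Lemma 3 at $y'$, and the second by Lemma 3 at $y$. Both bounds are nonnegative. We may thus use $J=\mu(y')\chi_i(y')$ in the first and $J\le\mu(y)p=\mu(y)\chi_i(y)$ in the second.

Summing over all pairs and adding the remaining terms of (9), we find that $\nu(\sum_i\mathcal L_if)$ is at least
$$\sum_y\mu(y)\sum_{j\notin y}S_j(y)\Big[b_j(y)-r_j(y)-(1-\omega)^{-k}\sum_{i\text{ affects }j\text{ at }y}\chi_i(y)\Big].$$
This is nonnegative by (4). ∎

### D. The Long-Run Comparison

*Proof of Lemma 1.* The function $f(u)=\mathbf 1(a(u)\in\mathcal I)$ is regular. Its value changes only at rings, so $t\mapsto\nu P_tf$ is Lipschitz. Each $P_tf$ is regular by Lemma 2, so Lemma 4 shows that this map has a nonnegative right derivative everywhere. Hence
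$$\nu P_tf\ge\nu f\ge\mu(\mathcal I),$$
where the last step uses $a(u)\ge y(u)$. By part 3 of Lemma 2, $\lim_tP_tf(u)\ge\mu(\mathcal I)$ for every $u$. Part 1 transfers this bound to $s(t)$. ∎

## VI. Proofs of Theorem 2 and Proposition 1

### A. Games That Attain the Bound

*Proof of Theorem 2.* Let $M=\binom n2$ and $L=M+n-1=(n-1)(n+2)/2$. Define
$$\phi(\vec1)=\eta,\qquad\phi(a)=-\sum_{l=1}^{|a|}(n-l)\quad\text{for }a\ne\vec1.$$
An agent facing $l$ other adopters has incentive $-(n-1-l)$ if $l\le n-2$, and $M+\eta$ if $l=n-1$. All pairs are linked, and $\delta_i=\hat\Delta_i$. Moreover $\ell(Z)\ge\eta=\ell(N)$ for $Z\ne\emptyset$, so $\Lambda=\eta/L$.

In $g_D$, let $U_i^\alpha(a)=\phi(a_i,y_{-i})$, where $y$ is the set of agents who have played 1 for the last $D$ units of time. Take $y=\emptyset$ before time $D$. This game is $D$-aligned, and its play is $a(u(t))$ for the age process.

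Let $\bot$ be the state with all agents off and $\top$ the state with all agents mature. As in radius–coradius arguments [14], we compare the chance of reaching $\top$ with the time needed to return. Put $\kappa=e^{-1/\tau}$, and let $C$ denote constants depending only on $n$.

Call an agent *discontent* if some other agent is not mature. A *mistake* is a ring at which a discontent agent chooses 1. An *attempt* starts at $\bot$ and ends at the first visit to $\{\bot,\top\}$ at or after its first ring.

*Attempts are short.* Outside $\top$ some agent is discontent, and once an agent is off all the others are discontent. A discontent agent chooses 0 with probability at least $1/2$. From any point, therefore, the attempt ends within $n$ more rings with probability at least $(2n)^{-n}$. Its expected remaining number of rings and its expected remaining duration are at most $C$. Allowing one initial choice of 0 against the incentive $M+\eta$, the same argument bounds the expected time from $\top$ to $\bot$ by $C\kappa^{-M-\eta}$.

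*Reaching $\top$ requires $n-1$ mistakes.* Until the $(n-1)$th mistake of an attempt, all agents are discontent. For $l\le n-1$, the agent making the $l$th mistake faces at most $l-1$ mature agents. A union bound over the remaining rings shows that this mistake occurs with conditional probability at most $C\kappa^{n-l}$. This bound holds given the past at any stopping time at which exactly $l-1$ mistakes have occurred.

The bound improves by a factor $\kappa$ if we require that she face fewer than $l-1$ mature agents. An $n$th mistake has conditional probability at most $C\kappa$. Since $\sum_{l<n}(n-l)=M$, the probability of reaching $\top$ with either feature is at most $C\kappa^{M+1}$.

*The remaining attempts must wait.* Suppose that $\top$ is reached with exactly $n-1$ mistakes, at times $T_1<\dots<T_{n-1}$, and that the $l$th is made facing $l-1$ mature agents. The agents who make these mistakes, whom we call *leaders*, are then distinct. For $l\le n-2$ we have $T_{l+1}\ge T_l+D$, and none of the first $l$ leaders rings in $(T_l,T_l+D)$. This absence of rings has conditional probability $e^{-lD}$.

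The one remaining agent cannot adopt before $T_{n-1}+D$, so she is not mature in $W=(T_{n-1},T_{n-1}+2D)$. All leaders are thus discontent throughout $W$. Also, two agents can never be off together after $T_{n-1}$, since neither could return without a further mistake.

If a leader rings in $W$, she is off for the rest of $W$. The other $n-1$ agents are then discontent and must stay on, so none of them may ring in the rest of $W$. Hence either no leader rings in $W$, or the first such ring is followed by no ring of any other agent in $W$. The probability of this event is
$$\big(1+2(n-1)D\big)e^{-2(n-1)D}.$$

Because $\sum_{l\le n-2}l+2(n-1)=L$, the strong Markov property now gives
$$\Pr(\text{an attempt reaches }\top)\le C\kappa^M\big[\kappa+(1+D)e^{-LD}\big].$$

*Conclusion.* Form a renewal cycle from one attempt, followed if necessary by the return from $\top$ to $\bot$. A cycle spends expected time $1/n$ at $\bot$, and leaves $\bot$ with probability at most $\kappa$. By the renewal-reward theorem and part 3 of Lemma 2,
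$$\lim_{t\to\infty}\Pr(s(t)\ne\vec0)\le C\big[\kappa+\kappa^{1-\eta}+(1+D)e^{\eta/\tau-LD}\big].$$
This tends to zero, since $\eta<1$ and $\tau D\ge\lambda>\eta/L$. ∎

### B. Discrete Time

*Proof of Proposition 1.* Once the hypothesis is in force, divide time into blocks of $H$ steps. We define a Markov chain $y$ at the block boundaries, started from $\emptyset$ and driven by the same agents and uniform variables as actual play.

Within a block, keep a running set $x$, initially equal to $y$. A draw of agent $i$ *succeeds* if its uniform variable is at most $\sigma_i(x)$. If it fails, remove $i$ from $x$. The next value of $y$ is the final $x$, together with the first agent drawn in the block if all her draws in the block succeeded.

By induction, $x$ and each new value of $y$ lie below the last $H$ profiles of actual play. The kernel $Q$ of this chain preserves order. The chain also forgets its initial state, because $n$ blocks of failures involving every agent empty it.

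Let $z=(4n)^{-H}$ and $\mu(x)\propto z^{|x|}e^{\phi(x)/\tau}$. For $i\notin x$,
$$\mu(x+i)\,r_i(x)\le z\,\mu(x)\,\sigma_i(x).\tag{10}$$
Fix an upper set $\mathcal I$. Let $\Phi$ be the sum of $\mu(x)\sigma_i(x)$ over the pairs $(x,i)$ with $x\notin\mathcal I$ and $x+i\in\mathcal I$. Start a block from $\mu$.

By (10) and induction, the law of the running set after $t$ steps is pointwise at most $(1+z)^t\mu\le2^t\mu$. The chain can leave $\mathcal I$ only if the running set does. By (10) again, this has probability at most $2^Hz\Phi=(2n)^{-H}\Phi$.

Conversely, take a pair $(x,i)$ as above. From $x$, the chain moves to $x+i$ if $i$ is drawn first and succeeds, and a fixed agent outside $x+i$ is drawn at all later steps. If $x+i=\vec1$, we instead let $i$ be drawn and succeed at every step, noting that then $\sigma_i(x)\ge1/2$. These events are disjoint for different pairs, so the chain enters $\mathcal I$ with probability at least $(2n)^{-H}\Phi$.

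Thus $\mu Q$ stochastically dominates $\mu$. Since $Q$ preserves order, so does the limiting law of the chain. If $y=\vec1$ at the end of a block, all $H$ profiles in that block equal $\vec1$. Hence $\liminf_t\Pr(s(t)=\vec1)\ge\mu(\vec1)$, which tends to 1 as $\tau\to0$. ∎
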